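\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\KQR}{\textnormal{\textsc{krylov-qr}}}
\newcommand{\KINV}{\textnormal{\textsc{krylov-inv}}}
\newcommand{\ELIM}{\textnormal{\textsc{elim}}}

\title{Exact Parallel QR Decomposition Below the 3D Bandwidth Cost,\\ with $O(\log^2 P)$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballard, Demmel, Grigori, Jacquelin, and Knight gave a parallel QR algorithm that trades words for messages, and conjectured that the tradeoff is unavoidable.
We reduce both costs at once, assuming exact arithmetic with comparisons and unbounded local memory.
Let $\omega$ be the exponent of matrix multiplication and fix $\delta\in[2/3,\,2/\omega)$.
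Our deterministic algorithm decomposes any evenly distributed $n\times n$ matrix on $2\le P\le n^2$ processors with $O(n^{2/\delta}/P)$ operations, $O(n^2/P^\delta)$ words, and $O((\log P)^2)$ messages.
We also treat rectangular matrices and larger $P$.
The algorithm uses fast matrix multiplication, and we do not claim numerical stability.
\end{abstract}

\section{Introduction}

A QR decomposition expresses a matrix as a unitary matrix times an upper triangular one.
On a distributed-memory machine its cost has three components, each counted along critical paths: operations (arithmetic), words (bandwidth), and messages (latency).

For an $m\times n$ matrix on $P$ processors, write $p=nP/m$.
Ballard et al.\ \cite[Theorem~1]{BDGJK18} obtain $O(mn^2/P)$ operations, $O(n^2/p^\delta)$ words, and $O(p^\delta(\log P)^2)$ messages for $\delta\in[1/2,2/3]$, provided that
\begin{equation}\label{eq:old}
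P/(\log P)^4=\Omega(m/n)
\quad\text{and}\quad
P(\log P)^2=O\big(m^{\frac{\delta}{1+\delta}}\,n^{\frac{1-\delta}{1+\delta}}\big).
\end{equation}
They conjecture that the product of words and messages is always $\Omega(n^2)$.
We remove the factor $p^\delta$ from the latency, extend $\delta$ past $2/3$, and drop the upper limit on $P$.
Here and below, $\omega$ is the exponent of matrix multiplication over $\mathbb C$.

\begin{theorem}\label{thm:qr}
Fix $\delta\in[2/3,\,2/\omega)$. Let $m\ge n$ and $P\ge m/n$, and put
\[ p=nP/m,\qquad \Lambda=1+\log P+(\log p)^2. \]
In the model of Section~\ref{sec:model} (exact arithmetic with comparisons, unbounded local memory, balanced layout), a deterministic algorithm computes a QR decomposition of any complex $m\times n$ matrix, of any rank, with asymptotic costs
\begin{equation}\label{eq:main}
\begin{array}{c|c|c}
\text{\#\,operations}&\text{\#\,words}&\text{\#\,messages}\\\hline
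n^{2/\delta}/p+\Lambda & n^2/p^{\delta}+\Lambda & \Lambda
\end{array}
\end{equation}
The Q-factor is returned in Householder representation. The hidden constants depend on $\delta$ but not on the entries of the matrix.
\end{theorem}

Conditions \eqref{eq:old} force $P=O(n)$, and in that range the additive terms $\Lambda$ are negligible.
At $\delta=2/3$ we thus match the best arithmetic and bandwidth costs of \cite{BDGJK18} with only $O((\log P)^2)$ messages.
A larger $\delta$ lowers both of these costs polynomially.
Strassen's algorithm \cite{S69} permits $\delta=0.71$, and $\omega<2.376$ \cite{CW90} permits $\delta=0.84$.
The bound $\omega\le9/4$ of a recent preprint \cite{O26} would permit every $\delta<8/9$.
For square matrices and $P\le n^2$, the bandwidth--latency product is $O(n^2(\log P)^2/P^\delta)$, so the conjecture fails for unrestricted algorithms in this model.

Our algorithm, \KQR, reduces QR decomposition to a constant number of batches of generalized inversions.
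These are handled by a subroutine of independent interest.

\begin{theorem}\label{thm:inv}
Take $\delta$ and the model as in Theorem~\ref{thm:qr}.
Given any $n\times n$ matrix $M$, stored with $O(\lceil n^2/P\rceil)$ entries per processor, a matrix $X$ with $MXM=M$ can be computed deterministically, in the same layout, with the costs \eqref{eq:main} for $p=P$.
\end{theorem}

The main difficulty is to make the latency independent of $n$ without randomization or assumptions on the input.
We start from Villard's recent method for computing block Krylov sequences \cite{V26}, but stop at a length polynomial in $P$.
At that length, the data defining a block Hankel matrix fit in one message.
This Hankel matrix may have low rank.
Our main new ingredient, Lemma~\ref{lem:rank}, gives an explicit family of preconditioners, one of which must capture almost all of the rank of any positive semidefinite input.
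A single run of Villard's method provides the Hankel matrices of the whole family.

Section~\ref{sec:qr} contains the algebraic reduction and Section~\ref{sec:model} the machine model.
Sections~\ref{sec:mm} and~\ref{sec:krylov} adapt two known subroutines, with details in the appendices.
Section~\ref{sec:inv} proves Theorem~\ref{thm:inv}, and Section~\ref{sec:kqr} proves Theorem~\ref{thm:qr}.
Section~\ref{sec:disc} covers related work, lower bounds, and limitations.

\section{QR Decomposition}\label{sec:qr}

This section describes \KQR\ as a sequence of matrix operations, leaving their parallelization for later.

\subsection{QR Preliminaries}

Let $A$ be $m\times n$ with $m\ge n$, and let $E$ consist of the first $n$ columns of the $m\times m$ identity.
As in \cite{BDGJK18}, a QR decomposition in \emph{Householder representation} is a triple $(V,T,R)$, with $V$ unit lower trapezoidal of size $m\times n$ and $T,R$ upper triangular of size $n\times n$, such that
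\[ Q=I-VTV^H\ \text{is unitary}\qquad\text{and}\qquad A=QER. \]

A \emph{generalized inverse} of $M$ is any matrix $M^-$ with $MM^-M=M$.
It is \emph{reflexive} if also $M^-MM^-=M^-$; replacing $M^-$ by $M^-MM^-$ achieves this.
Since $M$ and $M^HM$ have the same kernel,
\begin{equation}\label{eq:psd}
(M^HM)^-M^H\ \text{is a generalized inverse of }M.
\end{equation}
For diagonal $D$, we obtain $D^+$ by inverting the nonzero entries.

\subsection{Recursive Elimination}

Borrowing a term of Duffin and Morley \cite{DM78}, call a square matrix $M$ \emph{almost definite} if $x^HMx=0$ implies $Mx=M^Hx=0$.
The property passes from $M$ to $Z^HMZ$ for every $Z$.
In particular, it survives taking principal submatrices and padding with zeros.
Positive semidefinite matrices are almost definite.
So is $I-K$ when $\|K\|_2\le1$, because $x^HKx=x^Hx$ forces $Kx=K^Hx=x$ by Cauchy--Schwarz.

\begin{lemma}\label{lem:block}
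Partition an almost definite $M$ into blocks, with square diagonal blocks.
Let $M_i$ be the leading principal submatrix formed by the first $i-1$ block rows and columns.
Let $c_i$ be the part of block column $i$ above the diagonal, and $r_i$ the part of block row $i$ left of it.
Define unit triangular matrices $L$ and $U$ whose $i$th block row and block column, respectively, are
\[
\begin{bmatrix}-r_iM_i^-&I&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}-M_i^-c_i\\ I\\ 0\end{bmatrix}.
\]
Then $LMU$ is block diagonal, and each diagonal block is almost definite.
\end{lemma}
\begin{proof}
If $M_i^Hx=0$, pad $x$ with zeros and use almost definiteness to get $c_i^Hx=0$.
So the columns of $c_i$ lie in the range of $M_i$, and $M_iM_i^-c_i=c_i$.
Hence $MU$ is block lower triangular.
Symmetrically, $LM$ is block upper triangular, so $LMU$ is both.
Multiplying $MU$ on the left by $L$ or by $U^H$ leaves its diagonal blocks unchanged.
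These blocks are therefore principal submatrices of $U^HMU$.
\end{proof}

Recursing on the diagonal blocks and multiplying the triangular factors gives a unit lower triangular $L$, a unit upper triangular $U$, and a diagonal $D$ with $LMU=D$.
We write $(L,D,U)=\ELIM(M)$.

\subsection{Recovering the Householder Representation}

Algorithm~\ref{alg:qr} combines Cholesky-QR (see \cite{HS19}) with the reconstruction of Householder vectors by an LU factorization \cite{BDGJKN15}.
We modify both to tolerate zero pivots.

\begin{algorithm}[ht]
\caption{$(V,T,R)=\KQR(A)$}\label{alg:qr}
\begin{algorithmic}[1]
\State $G=\tilde A^H\tilde A$, where $\tilde A=[\,A\ \ E\,]$.\label{l:gram}
\State $(L_1,D_1,U_1)=\ELIM(G)$.\label{l:first}
\State $R=$ the leading $n\times n$ block of $D_1^{1/2}U_1^{-1}$.
\State $\Gamma=E_0-U_1(D_1^+)^{1/2}\Sigma$.
\State $(L,D,U)=\ELIM(M)$, where $M=E_0^HG\Gamma$.
\State $T=DU^{-1}L^H$ and $\Psi=\Gamma UD^++E_0L^{-1}(I-DD^+)$.\label{l:last}
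\State $V=\tilde A\Psi$.\label{l:V}
\end{algorithmic}
\end{algorithm}

Here $E_0=\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]$ is $2n\times n$, so that $\tilde AE_0=E$.
The $2n\times n$ matrix $\Sigma$ selects nonzero pivots of $D_1$.
Its column $j$ is the unit vector $e_j$ if $(D_1)_{jj}\ne0$.
If instead $j$ indexes the $i$th zero among the first $n$ pivots, then column $j$ is $e_{j'}$, where $j'$ indexes the $i$th nonzero among the last $n$ pivots.

\begin{lemma}\label{lem:correct}
For every $A$, Algorithm~\ref{alg:qr} returns a QR decomposition in Householder representation.
\end{lemma}
\begin{proof}
The matrix $U_1^HGU_1=U_1^HL_1^{-1}D_1$ is Hermitian and lower triangular, so it equals $D_1$.
Thus the columns of $\tilde AU_1$ are orthogonal, and the pivots are their squared norms.
At least $n$ pivots are nonzero because $\rank\tilde A\ge n$, so $\Sigma$ is well defined.

Put $\tilde Q=\tilde AU_1(D_1^+)^{1/2}$.
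Then $\tilde A=\tilde QD_1^{1/2}U_1^{-1}$, so $A$ equals the first $n$ columns of $\tilde Q$ times $R$.
The matrix $\hat Q=\tilde Q\Sigma$ has orthonormal columns.
It differs from the first $n$ columns of $\tilde Q$ only at indices where $R$ has a zero row.
Therefore $A=\hat QR$.

Let $W=\tilde A\Gamma=E-\hat Q$.
Then $M=E^HW=I-E^H\hat Q$ is almost definite, and
\begin{equation}\label{eq:WW} W^HW=M+M^H. \end{equation}
The diagonal of $U^HMU=U^HL^{-1}D$ is that of $D$.
By \eqref{eq:WW}, column $j$ of $WU$ vanishes whenever $D_{jj}=0$.
From $V=WUD^++EL^{-1}(I-DD^+)$ and $MU=L^{-1}D$ we now get
\[ E^HV=L^{-1},\qquad VD=WU,\qquad VTL^{-H}=W. \]
Hence $V$ is unit lower trapezoidal, and $QE=E-VTL^{-H}=\hat Q$.
The matrix $T$ is a product of upper triangular matrices.

Finally, $Q^HQ=I-V(T+T^H-T^HV^HVT)V^H$.
Since $L^{-1}TL^{-H}=M$,
\[ L^{-1}(T+T^H-T^HV^HVT)L^{-H}=M+M^H-W^HW=0. \]
So $Q$ is unitary.
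\end{proof}

\section{Computation Model}\label{sec:model}

We use the model of \cite[Section~3]{BDGJK18}.
The $P$ processors have unbounded local memories and exchange point-to-point messages.
A word holds a complex number.
Field operations, conjugation, and real square roots are exact and count as one operation each.
We also count a comparison of real numbers as one operation; Householder's method likewise needs a zero test on singular inputs.
Each of the three costs is a maximum over paths in the graph of tasks, whose edges follow program order and join sends to receives.
Schedules and constants that do not depend on the input entries are part of the program.

\paragraph{Layout.}
Let $g$ be the largest power of two not exceeding $m/n$, so that $p\le P/g<2p$.
Divide the processors into $g$ groups of size $\lfloor P/g\rfloor$ or $\lceil P/g\rceil$.
A layout of $A$ is \emph{balanced} if each row lies within one group, each group owns $O(n)$ rows, and each processor owns $O(\lceil n^2/p\rceil)$ entries.
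The row-cyclic layout of \cite{BDGJK18} is balanced whenever $P=O(m)$.
We follow the output convention of that paper: $V$ is laid out like $A$, and $T,R$ like the top $n$ rows of $A$.

\paragraph{Parameters.}
Fix constants
\[ \sigma=2/\delta\le3,\qquad \omega<\theta<\sigma,\qquad \epsilon=(\sigma-\theta)/6<1/6. \]
In the subroutines for square matrices, $n$ is a power of two.
They take a parameter $q$, a power of two with $2\le q\le n$.
We set $s=n/q$ and call an $s\times s$ block a \emph{tile}.
We let $k$ be the power of two in $[q^\epsilon,2q^\epsilon)$, so that $2\le k\le q$.

\paragraph{Rounds and steps.}
In a \emph{round}, each processor sends $O(1)$ messages of $O(s^2)$ words, then receives $O(1)$ such messages, and then performs $O(s^\sigma)$ operations.
A round adds $O(s^\sigma)$ operations, $O(s^2)$ words, and $O(1)$ messages to any path.

For $1\le\kappa\le k^3$, a \emph{step of width $\kappa$} acts on arrays with $O(\kappa n^2)$ entries, stored with $O(s^2)$ entries on each of $O(\kappa q^2)$ processors.
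There are four kinds of step:
\begin{itemize}
\item[(a)] a fixed rearrangement, which may discard entries or pad with constants;
\item[(b)] copying, summing, or taking a discrete Fourier transform along an axis whose length is a power of two;
\item[(c)] \emph{local work}: each processor maps its $O(s^2)$ words to $O(s^2)$ words in $O(s^\sigma)$ operations;
\item[(d)] $O(\kappa n^2/b^2)$ independent products of $b\times b$ matrices, where $b\le n$ is a power of two.
\end{itemize}

\begin{lemma}\label{lem:coll}
\textnormal{(i)} A fixed redistribution among $N\ge2$ processors, each sending and receiving $O(s^2)$ words, takes $O(\log N)$ rounds.
\textnormal{(ii)} A step of kind \textnormal{(a)--(c)} takes $O(\log q)$ rounds on $O(\kappa q^2)$ processors.
\textnormal{(iii)} An all-reduce of $h$ words among $g$ processors, $g$ a power of two, costs $O(h+\log g)$ operations and words and $O(\log g)$ messages.
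\end{lemma}
\begin{proof}
All three use standard hypercube schedules; see Appendix~\ref{app:coll}.
\end{proof}

\section{Fast Matrix Multiplication}\label{sec:mm}

\begin{lemma}\label{lem:mm}
A step of kind \textnormal{(d)} takes $O(\log q)$ rounds on $O(\kappa q^\theta)$ processors.
\end{lemma}
\begin{proof}
Unfold a fast bilinear algorithm breadth-first, as in \cite{BDHLS12}; see Appendix~\ref{app:mm}.
\end{proof}

Consequently, each of the following takes $O(1)$ steps of width $k^2$.
\begin{itemize}
\item A matrix product with one dimension $O(n)$ and the other two $O(kn)$. Cut the factors into $n\times n$ blocks.
\item A product of $b\times b$ matrices of bivariate polynomials with degree $O(kn/b)$ in each variable. Evaluate and interpolate by Fourier transforms.
\end{itemize}

For local work we use the theorem of Ibarra, Moran, and Hui \cite{IMH82}: one processor can compute a triangular factorization, with permutations, of any $N\times N$ matrix deterministically in $O(N^\theta)$ operations.
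Within the same bound, this factorization yields the rank, a rank factorization, and a reflexive generalized inverse.

\section{Block Krylov Sequences}\label{sec:krylov}

Index coordinates from $0$, and let $S$ be the $n\times n$ shift, with $Se_i=e_{i+1}$ and $Se_{n-1}=0$.
For a power of two $d\le n$, put $b=n/d$ and
\[ B=[\,e_0\ \ e_d\ \cdots\ e_{n-d}\,],\qquad C=[\,e_{d-1}\ \ e_{2d-1}\ \cdots\ e_{n-1}\,]^H. \]
Then
\begin{equation}\label{eq:perm}
[\,S^iB\,]_{0\le i<d}\quad\text{and}\quad[\,(S^H)^iC^H\,]_{0\le i<d}\quad\text{are permutation matrices.}
\end{equation}
Let $\Delta_z=(I-zS)^{-1}$, which is a polynomial in $z$.
For an $n\times n$ matrix $G$, define the $b\times b$ formal series
\begin{equation}\label{eq:w}
w(z,t)=C\big(I-z(S+tG)\big)^{-1}B=\sum_{j\ge0}(zt)^j\mu_j(z),
\qquad \mu_j(z)=C(\Delta_zG)^j\Delta_zB.
\end{equation}

\begin{lemma}\label{lem:krylov}
There are $b\times b$ matrices $N(z,t)$ and $F(z,t)$, polynomials of degree at most $d$ in $z$ and power series in $t$, such that $wF=N$ and $F(z,0)$ is unit lower triangular.
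If $d=n$, then $F=\det(I-zS-ztG)$.
If $d\le q^{1/\epsilon}$, then $N$ and $F$ can be computed modulo $t^{4dk}$ in $O(\log q)$ steps of width $k^2$.
Each of these steps is a fixed affine map or a batch of matrix products.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:krylov}.
\end{proof}

The construction behind this lemma is Villard's \cite{V26}, who analyzes its sequential cost.
The deformation $S+tG$ and the use of Newton's iteration also occur in an independent variant, which a note in \cite{V26} attributes to M.~Giesbrecht working with an AI system.
We add a parallel schedule, in which the block size shrinks by a factor of $k$ per level.

\section{KRYLOV-INV}\label{sec:inv}

We now compute generalized inverses.
Sections~\ref{sec:invbase} and~\ref{sec:invind} assume $q\le n^\epsilon$, and Section~\ref{sec:many} treats larger $q$.

When $q\le n^\epsilon$, we have $n\ge q^6$ and
\begin{equation}\label{eq:local}
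(kn)^\theta\le q^3n^{\sigma-6\epsilon}\le n^\sigma/q^3\le s^\sigma.
\end{equation}
Local work may therefore factor a matrix of order $O(kn)$, as long as its input and output have $O(s^2)$ words.
Set
\[ d=kq^2,\qquad \ell=2dk,\qquad \mathcal Z=\{\zeta/2:\zeta^\ell=1\}. \]
Then $d\le q^3\le\min(n,q^{1/\epsilon})$, and
\begin{equation}\label{eq:sizes}
\ell=2k^2q^2\le s^2,\qquad \ell b=2kn,\qquad \ell b^2=2s^2.
\end{equation}
For $z\in\mathcal Z$, let $X_z$ have block columns $(\Delta_zG)^j\Delta_zB$ and let $Y_z$ have block rows $C(\Delta_zG)^j\Delta_z$, where $0\le j<\ell$.
The matrix
\[ H_z=Y_zGX_z=[\,\mu_{i+j+1}(z)\,]_{0\le i,j<\ell} \]
is block Hankel.
By \eqref{eq:sizes}, it has order $2kn$ and is determined by $O(s^2)$ words.

Algorithm~\ref{alg:inv} takes a matrix $M$ and a bound $\rho\ge\rank M$, initially $\rho=n$.

\begin{algorithm}[ht]
\caption{$M^-=\KINV(M,\rho)$}\label{alg:inv}
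\begin{algorithmic}[1]
\If{$\rho\le n/q^3$}
\State \Return a generalized inverse computed as in Section~\ref{sec:invbase}.
\EndIf
\State $G=M^HM$.\label{i:gram}
\State For every $z\in\mathcal Z$, compute $\mu_1(z),\dots,\mu_{2\ell-1}(z)$ and $\rank H_z$.\label{i:all}
\State Choose the first $z$ that maximizes $\rank H_z$.\label{i:pick}
\State $\Pi=X_zH_z^-Y_z$, with $H_z^-$ reflexive.\label{i:pi}
\State $(G')^-=\KINV(G',\rho/k)$, where $G'=G-G\Pi G$.\label{i:rec}
\State \Return $\big(\Pi+(I-\Pi G)(G')^-(I-G\Pi)\big)M^H$.\label{i:ret}
\end{algorithmic}
\end{algorithm}

\subsection{Base Case}\label{sec:invbase}

Each of the $q^2$ tiles of $M$ has rank at most $n/q^3$.
Its owner factors it into an $s\times(n/q^3)$ matrix and an $(n/q^3)\times s$ matrix.
All the factors together occupy $2q^2sn/q^3=2s^2$ words, so we can copy them to every tile owner.
Each owner rebuilds $M$, computes the same generalized inverse, and keeps one tile of it.
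This takes $O(q^2s^\theta+n^\theta)=O(n^\theta)$ operations, which is local work by \eqref{eq:local}.
The base case thus takes $O(1)$ steps.

\subsection{Inductive Case}\label{sec:invind}

The following lemma guarantees progress on every input.

\begin{lemma}\label{lem:rank}
If $G$ is positive semidefinite of rank $r$, then
\[ \sum_{z\in\mathcal Z}(r-\rank H_z)\le 2rd. \]
In particular, some $z\in\mathcal Z$ has $r-\rank H_z\le r/k$.
\end{lemma}
\begin{proof}
Assume $r>0$ and write $G=JJ^H$, with $J$ of size $n\times r$.
Let $\mathcal W_z$ be the space of row vectors $u\in\mathbb C^{1\times r}$ with $uJ^HX_z=0$.
We claim that the linear map
\begin{equation}\label{eq:map}
\bigoplus_{z\in\mathcal Z}\mathcal W_z\longrightarrow(\mathbb C^{1\times r})^d,
\qquad (u_z)_z\longmapsto\Big(\sum_zz^{-a}u_z\Big)_{0\le a<d}
\end{equation}
is injective.

Let $(u_z)$ lie in its kernel. For $0\le j<\ell$ and $a\ge0$, define
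\[ y_{z,j}=z^{j+1}u_zJ^H(\Delta_zG)^j\Delta_z,\qquad \eta_{a,j}=\sum_zz^{-a}y_{z,j}. \]
Since $u_z\in\mathcal W_z$, we have $\eta_{a,j}B=0$.
The vector $y_{z,j}(z^{-1}I-S)$ equals $u_zJ^H$ for $j=0$, and $y_{z,j-1}G$ for $j\ge1$.
Multiplying by $z^{-a}$ and summing gives
\begin{equation}\label{eq:eta}
\eta_{a+1,j}-\eta_{a,j}S=
\begin{cases}
\big(\sum_zz^{-a}u_z\big)J^H,&j=0,\\
\eta_{a,j-1}G,&j\ge1.
\end{cases}
\end{equation}

We show by induction on $j$ that $\eta_{a,j}=0$ for $0\le a\le d+j$.
The right side of \eqref{eq:eta} vanishes for $a<d+j$.
For $j=0$ this is the kernel condition, and for $j\ge1$ it is the induction hypothesis.
Hence $\eta_{a,j}=\eta_{0,j}S^a$ for $a\le d+j$.
In particular $\eta_{0,j}S^aB=0$ for $a<d$, so $\eta_{0,j}=0$ by \eqref{eq:perm}.
This completes the induction.

Taking $j=\ell-1$ gives $\sum_zz^{-a}y_{z,\ell-1}=0$ for $0\le a<\ell$.
This Vandermonde system has $\ell$ distinct nodes, so every $y_{z,\ell-1}$ vanishes.
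Multiplying by $J$,
\[ 0=y_{z,\ell-1}J=z^\ell u_z(J^H\Delta_zJ)^\ell. \]
The matrix $J^H\Delta_zJ$ is nonsingular.
Indeed, if $x\ne0$, then $v=\Delta_zJx\ne0$, and $\|S\|_2\le1$ gives
\[ \operatorname{Re}(x^HJ^H\Delta_zJx)=\operatorname{Re}\big(v^H(I-zS)^Hv\big)\ge(1-|z|)\|v\|_2^2>0. \]
So every $u_z$ is zero, and \eqref{eq:map} is injective.

Comparing dimensions, $\sum_z(r-\rank J^HX_z)\le rd$.
The same argument, with $(S^H,C^H,\bar z)$ in place of $(S,B,z)$, applies to $Y_z^H$ and gives $\sum_z(r-\rank Y_zJ)\le rd$.
Sylvester's inequality, $\rank H_z\ge\rank Y_zJ+\rank J^HX_z-r$, proves the first assertion.
Dividing by $\ell=2dk$ proves the second.
\end{proof}

We now check the correctness and cost of each remaining line.
Line~\ref{i:gram} is a single product.

\medskip\noindent\textbf{(Line \ref{i:all}):}
Lemma~\ref{lem:krylov} supplies $N$ and $F$ modulo $t^{2\ell}$.
Scale their coefficients of $z^i$ by $2^{-i}$ and apply a Fourier transform of length $\ell>d$.
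This evaluates both at every $z\in\mathcal Z$, in an array with $O(\ell^2b^2)=O(k^2n^2)$ entries.
Give the $O(s^2)$ entries for each $z$ to a separate processor.

In $wF=N$, the coefficient of each power of $t$ is a polynomial in $z$, so we may substitute a number for $z$.
Because $F(z,0)$ is invertible, the processor can compute $w=NF^{-1}$ modulo $t^{2\ell}$ in $O(\ell^2b^\theta)=O((kn)^\theta)$ operations.
It reads off the $\mu_j(z)$ from \eqref{eq:w}, forms $H_z$, and computes its rank.
By \eqref{eq:local}, this is local work.

\medskip\noindent\textbf{(Line \ref{i:pick}):}
Copy the list of $\ell\le s^2$ ranks to all $\ell$ processors.
All but the first maximizer replace their $z$ and $\mu_j(z)$ by zeros.
Summing over the processors leaves the chosen data in a fixed location.

\medskip\noindent\textbf{(Line \ref{i:pi}):}
Copy the chosen data to $(2kq)^2$ processors.
Each computes the same $H_z^-$ as local work and keeps one tile.
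The tiles of $\Delta_z$ are generated locally from $z$.
We build $X_z$ by Keller-Gehrig's doubling \cite{K85}: given its first $j$ block columns and $(\Delta_zG)^j$, multiply to get the next $j$ block columns, and square the power.
We build $Y_z$ in the same way.
This takes $O(\log\ell)=O(\log q)$ steps, and two more products give $\Pi$.

\medskip\noindent\textbf{(Line \ref{i:rec}):}
Forming $G'$ is Wedderburn's rank reduction (see \cite{CFG95}).
Reflexivity gives $\Pi G\Pi=\Pi$.
With $G=JJ^H$ as above, $J^H\Pi J$ is therefore idempotent.
Its rank equals its trace, which is $\tr(H_z^-H_z)=\rank H_z$.
Thus $G'=J(I-J^H\Pi J)J^H$ has rank $r-\rank H_z$.
By Lemma~\ref{lem:rank} this is at most $\rho/k$, so the recursive call is valid.

\medskip\noindent\textbf{(Line \ref{i:ret}):}
We use an identity of Brown and McCoy \cite{BM50}.
Since $G'=G(I-\Pi G)=(I-G\Pi)G$,
\[ G\big(\Pi+(I-\Pi G)(G')^-(I-G\Pi)\big)G=G\Pi G+G'=G. \]
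By \eqref{eq:psd}, the returned matrix is a generalized inverse of $M$.
This line takes $O(1)$ steps.

\subsection{Many Processors}\label{sec:many}

If $q>n^\epsilon$, then Lemma~\ref{lem:krylov} applies with $d=n$, and no recursion is needed.
Put $G=M^HM$, and let $\chi_j(G)$ be the sum of its principal minors of order $j$.
The coefficient of $z^jt^j$ in $F$ is $(-1)^j\chi_j(G)$, so we obtain $\chi_1,\dots,\chi_n$.
If $G$ has rank $r$, then $\chi_j\ne0$ exactly when $j\le r$.
Set $a_j=1/\chi_j$ if $\chi_j\ne0$ and $\chi_{j+1}=0$, and $a_j=0$ otherwise, where $\chi_{n+1}=0$.

Holding the $a_j$ fixed, define $X$ by
\[ \sum_ja_j\,\mathrm d\chi_j=\tr(X\,\mathrm dG). \]
The program of Lemma~\ref{lem:krylov} computes the polynomials $\chi_j$ on all complex matrices.
We can therefore compute $X$ by reverse differentiation \cite{BS83}.
This transposes the linear part of each affine step, which gives $O(1)$ steps of kinds (a)--(c).
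It replaces each matrix product by two products of the same size.
The cost is again $O(\log q)$ steps of width $k^2$.

We claim that $GXG=G$, which is clear if $r=0$.
The $\chi_j$ are invariant under similarity, so it suffices to check $G=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$.
There $X$ is diagonal, and for $i\le r$,
\[ X_{ii}=\frac1{\chi_r}\,\frac{\partial\chi_r}{\partial G_{ii}}=\frac1{\lambda_i}. \]
The claim follows, and we return $XM^H$.

\subsection{Concluding the Analysis}

\begin{lemma}\label{lem:inv}
For all powers of two $2\le q\le n$, a generalized inverse of any $n\times n$ matrix can be computed in $O(\log q)$ steps of width $k^2$.
The communication pattern does not depend on the matrix.
\end{lemma}
\begin{proof}
Section~\ref{sec:many} covers $q>n^\epsilon$.
Otherwise, since $k\ge q^\epsilon$, Algorithm~\ref{alg:inv} reaches its base case after at most $\lceil3/\epsilon\rceil$ inductive cases.
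Each takes $O(\log q)$ steps of width $k^2$.
All branching on data occurs within local work.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Pad $M$ with zeros so that $n\ge2$ is a power of two.
The leading block of the result is a generalized inverse of the original matrix.

Let $\tau=\theta+3\epsilon<\sigma$.
By Lemmas~\ref{lem:coll} and~\ref{lem:mm}, there is a constant $c\ge1$ such that our steps, of width at most $k^3$, run on $cq^\tau$ processors.
Choose the largest power of two $q$ with
\begin{equation}\label{eq:q} 2\le q\le n\qquad\text{and}\qquad cq^\tau\le P. \end{equation}
If there is none, then $P=O(1)$ and we solve the problem on one processor.

Otherwise $q^2\le P$, so each processor starts and ends with $O(s^2)$ entries.
By Lemma~\ref{lem:coll}(i), moving the input and output takes $O(\log P)$ rounds.
With Lemma~\ref{lem:inv}, the total is $O((\log P)^2)$ rounds.

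If $q=n$, then $s=1$ and all three costs are $O((\log P)^2)$.
If $q<n$, then maximality gives $s=O(n/P^{1/\tau})$.
Because $\tau<\sigma$, the logarithms are absorbed:
\begin{equation}\label{eq:absorb}
s^\sigma(\log P)^2=O(n^\sigma/P),\qquad s^2(\log P)^2=O(n^2/P^{2/\sigma}).
\end{equation}
Substituting $\sigma=2/\delta$ finishes the proof.
\end{proof}

\section{KRYLOV-QR}\label{sec:kqr}

It remains to parallelize \ELIM\ and assemble Algorithm~\ref{alg:qr}.
At each level of \ELIM\ we hold an $n\times n$ block diagonal matrix whose blocks are almost definite and have a common order $b$.
Initially $b=n$.

\subsection{Base Case}

When $b=s$, each block is a tile.
Its owner applies Lemma~\ref{lem:block} recursively, splitting in half.
The operation count obeys $f(s)=2f(s/2)+O(s^\theta)$, so $f(s)=O(s^\theta)$.
This is local work.

\subsection{Inductive Case}

When $b>s$, we apply Lemma~\ref{lem:block} to every block, with $k'=\min(k,b/s)$ equal parts.
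Fix $i\le k'$.
In every block, keep the submatrix $M_i$ and set the other entries to zero.
This gives one $n\times n$ block diagonal matrix.
In any generalized inverse of it, the principal submatrix in the position of an $M_i$ is a generalized inverse of that $M_i$.

The $k'$ inversions are independent.
By Lemma~\ref{lem:inv}, running them side by side takes $O(\log q)$ steps of width $k^3$.
Another $O(1)$ steps form $L$, $U$, and $LMU$, and update the accumulated triangular factors.
The block order drops to $b/k'$.

\subsection{Concluding the Analysis}

\begin{lemma}\label{lem:middle}
Define steps with respect to the power of two $n'\in[2n,4n)$.
Then Lines~\ref{l:first}--\ref{l:last} of Algorithm~\ref{alg:qr} take $O(\log q)$ steps of width $k^3$.
On one processor they take $O(n^\theta)$ operations.
\end{lemma}
\begin{proof}
Pad the argument of each call to \ELIM\ with zeros to order $n'$.
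By triangularity, the leading blocks of the resulting factors serve for the original argument.
Since $n'/s=q$ and $k\ge q^\epsilon$, each call has at most $\lceil1/\epsilon\rceil$ inductive levels.
The three triangular inverses are computed by Lemma~\ref{lem:inv}.

To form $\Sigma$, compute the running counts of zero and nonzero pivots by multiplying their indicator vectors by a triangular matrix of ones.
Copy these counts along rows and columns, and compare them entrywise.
This and the remaining products take $O(1)$ steps.
The sequential bound follows from the recurrence of the base case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
Lemma~\ref{lem:correct} gives correctness.
Each of the $g$ groups has between $\lfloor p\rfloor$ and $2p+1$ processors.
Choose $q$ as in \eqref{eq:q}, with $n'$ and $\lfloor p\rfloor$ in place of $n$ and $P$, and proceed as follows.
\begin{enumerate}
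\item Each group moves its $O(n)$ rows of $\tilde A$ into tiles and computes their Gram matrix.
\item The owners of corresponding tiles in the $g$ groups perform an all-reduce. Every group now holds $G$.
\item Every group executes Lines~\ref{l:first}--\ref{l:last}. All groups obtain the same $T$, $R$, and $\Psi$.
\item Each group multiplies its rows of $\tilde A$ by $\Psi$, and delivers its entries of $V$, $T$, and $R$ to their owners.
\end{enumerate}
By Lemmas~\ref{lem:coll}, \ref{lem:mm}, and~\ref{lem:middle}, phases 1, 3, and 4 take $O((\log p)^2)$ rounds.
By Lemma~\ref{lem:coll}(iii), phase 2 costs $O(s^2+\log P)$ operations and words and $O(\log P)$ messages.
As before, either $s=1$ or \eqref{eq:absorb} holds with $p$ in place of $P$.
In both cases the total is within \eqref{eq:main}.

If no $q$ is admissible, then $p=O(1)$.
Each group then gathers its rows on one processor, which performs the group's work.
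The four phases cost $O(n^\theta+\log P)$ operations, $O(n^2+\log P)$ words, and $O(1+\log P)$ messages, again within \eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison With Similar Algorithms}

\begin{table}[ht]\centering
\begin{tabular}{l|c|c|c}
\emph{algorithm}&\emph{\#\,operations}&\emph{\#\,words}&\emph{\#\,messages}\\\hline\hline
\textsc{caqr} \cite{DGHL12,BDGJKN15}&$n^3/p$&$n^2/p^{1/2}$&$p^{1/2}(\log P)^2$\\
\textsc{3d-caqr-eg} \cite{BDGJK18}, $\frac12\le\delta\le\frac23$&$n^3/p$&$n^2/p^\delta$&$p^\delta(\log P)^2$\\
\textsc{ca-cqr2} \cite{HS19}&$n^3/p$&$n^2/p^{2/3}$&$p^{2/3}\log P$\\
\KQR, $\frac23\le\delta<\frac2\omega$&$n^{2/\delta}/p+\Lambda$&$n^2/p^\delta+\Lambda$&$\log P+(\log p)^2$
\end{tabular}
\caption{Asymptotic costs for $P\ge2$ and $p=nP/m\ge1$; note that $n^3/p=mn^2/P$.
The first three rows hold under the hypotheses of the cited papers and use conventional multiplication.}\label{tab:comp}
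\end{table}

Table~\ref{tab:comp} lists the closest distributed-memory results known to us.
In the BSP model, Tiskin \cite{T07} and Solomonik et al.\ \cite{SBDH17} obtain the same tradeoff as \cite{BDGJK18}.
It also appears in recent work on Bruhat decomposition \cite{ET26}.

Polylogarithmic depth has a long history in shared-memory models.
Csanky \cite{C76} inverts matrices in depth $O((\log n)^2)$ with polynomial work.
Kaltofen and Pan \cite{KP91} come close to the work of matrix multiplication by using randomization.
Reif \cite{R94} computes factorizations of integer and rational matrices in the same depth.
Direct simulations of these algorithms have a number of communication phases that grows with $n$.

Eberly et al.\ \cite{EGGSV07} invert a matrix through two block Krylov matrices and a block Hankel matrix, as in Line~\ref{i:pi} of Algorithm~\ref{alg:inv}.
They ensure full rank by random preconditioning.
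Lemma~\ref{lem:rank} replaces this by a deterministic guarantee of nearly full rank.
Bounding the total rank loss over a fixed family is an idea familiar from rank condensers; see \cite{FG15}.

\subsection{Lower Bounds}

The bounds of $\Omega(n^2/p^{2/3})$ words and $\Omega(p^{1/2})$ messages quoted in \cite{BDGJK18} concern algorithms with the arithmetic structure of conventional factorizations \cite{BCDHKS14}.
The tradeoffs of \cite{SCKD16} likewise concern particular dependency graphs.
\KQR\ lies outside these classes, and our result does not settle the conjecture of \cite{BDGJK18} within them.

A latency bound of $\Omega(\log P)$ does apply when $P\le mn$.
The value $|R_{nn}|$ depends on every entry of $A$, hence on data from $\Omega(P)$ processors, and a receive merges only two paths.
Our latency is therefore optimal for such $P$ when $\log p=O(\sqrt{\log P})$.
We do not know whether the term $(\log p)^2$ is necessary, and we prove no matching bound on bandwidth.

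\subsection{Limitations and Extensions}

Our results concern exact arithmetic.
Gram matrices, Krylov matrices, and exact rank tests are all sensitive to rounding, so \KQR\ is not a practical substitute for the algorithms in Table~\ref{tab:comp}.
It needs a subcubic multiplication algorithm even at $\delta=2/3$, although Strassen's suffices there.
The constants in our analysis grow as $\delta$ approaches $2/\omega$.

We also use the unbounded memory that the model provides.
In Algorithm~\ref{alg:inv}, a processor expands $O(s^2)$ words into a dense Hankel matrix of order $2kn$.
It would be interesting to avoid this with a structured solver.

For real $A$ the output can be made real.
The real part of a generalized inverse of a real matrix is again a generalized inverse, so it suffices to take real parts after each use of Lemma~\ref{lem:inv}.

\appendix

\section{Proof of Lemma~\ref{lem:coll}}\label{app:coll}

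(i) Round $N$ up to a power of two, letting each processor simulate at most two nodes.
Form the bipartite multigraph with one edge from source to destination for each word.
Add dummy edges to make it regular of degree $h=O(s^2)$.
By K\H{o}nig's edge-coloring theorem, it splits into $h$ permutations.

A Bene\v{s} network \cite{B65} routes any permutation in $2\log_2N-1$ stages, with one word per node after each stage.
In each stage, words move only between nodes whose labels differ in a specified bit.
This bit does not depend on the permutation.
Route all $h$ permutations together, and bundle the words leaving a node into one message.
Each stage is then one round.

(ii) Kind (a) follows from (i), because $\kappa q^2\le q^5$. Kind (c) is one round.
For kind (b), pad and rearrange the array so that its entries are indexed by bit strings.
The last $\log_2s^2$ bits give a local position, and the other $O(\log q)$ bits name a processor.
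Copying, summing, and the radix-two Fourier transform each use one butterfly stage per bit of the axis, followed by a rearrangement.
A stage on a processor bit is one round.
The other stages are local and cost $O(s^2\log s)=O(s^\sigma)$ operations in total.

(iii) Use recursive halving.
In exchange $i$, two partners divide the entries for which they are jointly responsible.
Each sends, receives, and adds at most $\lceil h/2^i\rceil$ words.
Over the $\log_2g$ exchanges, these counts sum to at most $h+\log_2g$.
Reversing the exchanges distributes the sums. \qed

\section{Proof of Lemma~\ref{lem:mm}}\label{app:mm}

Since $\theta>\omega$, there is a fixed bilinear algorithm that multiplies $\nu\times\nu$ block matrices with $\varrho$ block products, where $\nu^2\le\varrho\le\nu^\theta$.

If $b\le s$, give each processor $(s/b)^2$ of the products.
They cost $O((s/b)^2b^\theta)=O(s^\theta)$ operations.

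If $b>s$, pad each factor to $\nu^a\times\nu^a$ tiles, where $b/s\le\nu^a<\nu b/s$.
Unfold the $a=O(\log q)$ levels of the recursion.
At level $j$, each operand and the result have $\varrho^j\nu^{2(a-j)}\le\varrho^a$ tiles.
Assign the tiles of a level to distinct processors.
Going down or up the recursion, each new tile is a linear combination of $O(1)$ tiles, and each old tile is used $O(1)$ times.
So each level takes one round, as do the tile products at the bottom.

One product uses $O(\varrho^a)=O((b/s)^\theta)$ processors.
The whole batch uses
\[ O\big(\kappa(n/b)^2(b/s)^\theta\big)=O(\kappa q^\theta). \]
The rearrangements before and after take $O(\log q)$ rounds. \qed

\section{Proof of Lemma~\ref{lem:krylov}}\label{app:krylov}

\subsection{The Recurrence}

Write $K=S+tG$ and $h_i=CK^iB$, so that $w=\sum_ih_iz^i$.
Each $h_i$ is a polynomial in $t$ of degree at most $i$.
By \eqref{eq:perm}, the matrix $[\,B\ \ KB\ \cdots\ K^{d-1}B\,]$ is invertible at $t=0$, hence over $\mathbb C[[t]]$.
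So there are unique $b\times b$ matrices $f_1,\dots,f_d$ over $\mathbb C[[t]]$ with
\begin{equation}\label{eq:rec}
K^dB=\sum_{j=1}^dK^{d-j}Bf_j.
\end{equation}
Multiplying by $CK^{i-d}$ gives $h_i=\sum_jh_{i-j}f_j$ for all $i\ge d$.
Put $F=I-\sum_jf_jz^j$.
Then $N=wF$ has degree less than $d$ in $z$, and it is determined by $F$ and $h_0,\dots,h_{d-1}$.

At $t=0$ we have $S^dB=BS_b$, where $S_b$ is the $b\times b$ shift.
By uniqueness, $F(z,0)=I-z^dS_b$, which is unit lower triangular.
If $d=n$, then \eqref{eq:rec} shows that $K$ is similar to the companion matrix of $\lambda^n-\sum_jf_j\lambda^{n-j}$.
Hence $F=\det(I-zK)$.

The equations for $d\le i<2d$ form a block Toeplitz system:
\begin{equation}\label{eq:toep}
\mathcal T\begin{bmatrix}f_1\\ \vdots\\ f_d\end{bmatrix}
=\begin{bmatrix}h_d\\ \vdots\\ h_{2d-1}\end{bmatrix},
\qquad \mathcal T=[\,h_{d-1+i-j}\,]_{0\le i,j<d}.
\end{equation}
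Entry $(\alpha,\beta)$ of $CS^iB$ is $1$ if $i=(\alpha-\beta)d+d-1$, and $0$ otherwise.
For $0\le i\le2d-2$, this requires $\alpha=\beta$ and $i=d-1$.
Therefore $\mathcal T\equiv I\pmod t$.

\subsection{Solving the Toeplitz System}\label{app:toep}

We apply Newton's iteration to a compressed form of $X=\mathcal T^{-1}$, a technique due to Pan \cite{P92}.
Let $Z$ be the block shift and $E_0,\dots,E_{d-1}$ the block unit columns, so that $ZE_j=E_{j+1}$ for $j<d-1$.
Let $u$ be the block row $(h_{d-2},\dots,h_0,0)$, and $v$ the block column $(0,h_0,\dots,h_{d-2})$.
Comparing blocks shows that $\mathcal TZ-Z\mathcal T=E_0u-vE_{d-1}^T$.
Multiplying by $X$ on both sides,
\[ XZ=ZX-xy+x'y',\qquad\text{where}\quad x=XE_0,\quad y=uX,\quad x'=Xv,\quad y'=E_{d-1}^TX. \]
Thus $XE_{j+1}=ZXE_j-xy_j+x'y'_j$. Solving this recurrence gives
\begin{equation}\label{eq:gen}
X=\mathcal L(x)\,\mathcal U(I,-y_0,\dots,-y_{d-2})+\mathcal L(x')\,\mathcal U(0,y'_0,\dots,y'_{d-2}).
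\end{equation}
Here $\mathcal L$ and $\mathcal U$ are the lower and upper triangular block Toeplitz matrices with the given first block column and row.

The four block vectors $x,y,x',y'$ are known modulo $t$, because $X\equiv I$.
Suppose they are known modulo $t^j$.
Then \eqref{eq:gen} represents a matrix $\tilde X\equiv X\pmod{t^j}$, and
\[ X-(2\tilde X-\tilde X\mathcal T\tilde X)=(X-\tilde X)\mathcal T(X-\tilde X)\equiv0\pmod{t^{2j}}. \]
Multiplying $2\tilde X-\tilde X\mathcal T\tilde X$ by $E_0$, $u$, $v$, and $E_{d-1}^T$ on the appropriate sides gives the four vectors modulo $t^{2j}$.
This needs $O(1)$ products of a block Toeplitz matrix with a block vector.

Each such product is a convolution.
Up to precision $t^{4dk}$, it is therefore a product of $b\times b$ bivariate polynomial matrices with degrees $O(dk)=O(kn/b)$.
By Section~\ref{sec:mm}, it takes $O(1)$ steps of width $k^2$.
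After $\log_2(4dk)$ iterations, we solve \eqref{eq:toep} using \eqref{eq:gen}, and one more product gives $N$.
So $h_0,\dots,h_{2d-1}$ yield $N$ and $F$ modulo $t^{4dk}$ in $O(\log(dk))$ steps.

\subsection{Concluding the Analysis}

It remains to obtain $h_0,\dots,h_{2d-1}$.
For $d=1$, they are $I$ and $S+tG$.
Suppose they are known exactly for some $d$, and let $d'$ be a power of two with $d<d'\le\min(dk,n)$.

Compute $N$ and $F$ modulo $t^{4dk}$ as in Section~\ref{app:toep}.
Since $F\equiv I\pmod z$, Newton's iteration in $z$ gives $w=NF^{-1}$ modulo $(z^{2d'},t^{4dk})$.
This takes $O(\log(dk))$ steps of width $k^2$.
For $i<2d'$ we have $\deg_th_i\le i<4dk$, so these $h_i$ are now known exactly.
This is Villard's key observation.

The columns of $B$ and rows of $C$ for $d'$ are among those for $d$.
Selecting submatrices of the $h_i$ therefore gives the first $2d'$ terms for $d'$.

Since $k\ge q^\epsilon$, any target $d\le q^{1/\epsilon}$ is reached in at most $\lceil1/\epsilon^2\rceil$ such levels.
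Each takes $O(\log q)$ steps, and so does the final computation of $N$ and $F$.
The only operations used are rearrangements, entrywise linear combinations, Fourier transforms, and matrix products. \qed

\end{document}
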